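# Robust one period option modelling with many underlyings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lutgens and Sturm express a robust constraint on a portfolio of stocks and single-stock options, with returns in an ellipsoid, as a second order cone system that can be exponentially large in the number of stocks. We determine for which patterns of factor loadings this growth can be avoided, when the ellipsoid is bounded and its radius may be enlarged by a factor $1+\epsilon$. If a combinatorial parameter $\chi$ of the pattern is bounded, there is a linear formulation of size polynomial in $1/\epsilon$ and in the numbers of stocks, options and factors. Options may be held long or short, payoffs are not approximated, and the size bound does not depend on the numerical data. If $\chi$ is unbounded, then for worst case loadings and strikes no semidefinite formulation of polynomial size achieves any fixed enlargement. For multilevel factor models with at most $k_l$ factors per group at level $l$, our polynomial has degree $O(\prod_l(k_l+1))$. This is optimal up to a constant factor once the product is large. Exact formulations of polynomial size do not exist in general, even for a ball.

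*Key words and phrases.* Robust optimization, options, factor models, extended formulations.

## 1. Introduction

A robust portfolio constraint requires a payoff to be nonnegative for all returns in a confidence ellipsoid. For stocks alone this is a second order cone constraint [BTN98]. Options make the payoff piecewise linear. Lutgens and Sturm [LS02], see also [LSK06], cut the ellipsoid along the strikes, and their Theorems 1 and 2 describe the affine functions that are nonnegative on each piece. The resulting system is exact, but it needs up to $\prod_j(m_j+1)$ cones when stock $j$ carries $m_j$ options. One at-the-money option on each of $n$ stocks already gives $2^n$ pieces.

Zymler, Rustem and Kuhn [ZRK11] obtain a second order cone program of polynomial size when options are only held long, so that the payoff is convex. Short positions lead to robust constraints with sums of maxima. For these, Gorissen and den Hertog [GdH13] give exact reformulations in special cases, conservative approximations and cutting plane methods. Ardestani-Jaafari and Delage [AJD16] treat budgeted polyhedral sets. The linear programs of Bienstock and Muñoz [BM18] for problems of bounded treewidth have additive errors that scale with the coefficients. None of these gives a formulation of polynomial size for long and short options with an arbitrarily small guaranteed loss in the radius of the ellipsoid.

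The main contribution of this paper is such a formulation, together with a characterization of the loading patterns for which one exists. We measure conservatism by the factor by which the radius is enlarged, as in [BTN02]. Write $m$ for the number of options and $p$ for the number of factors.

* Theorem 1 achieves the factor $1+\epsilon$ with at most $H^{E+3}$ linear inequalities, where $H=O(m+n+p^{3/2}/\epsilon)$. For a multilevel factor model one may take $E=\prod_l(k_l+1)-1$, however many groups and factors there are in total. For an arbitrary loading pattern one may take $E=\chi^5$, where $\chi$ is defined in Section 2.
* Theorem 2 and Corollary 1 give worst case lower bounds $m^{\Omega(\prod_l(k_l+1))}$ and $m^{\Omega(\chi)}$, once the parameter and $m$ are large. They hold for all semidefinite formulations and every enlargement factor, without complexity assumptions.
* Theorem 2 also shows that some enlargement is necessary, even for uncorrelated returns.

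Several ingredients are borrowed. Rounding a budget is the usual device for knapsack problems, and the passage from dynamic to linear programming is that of [MRC90]. Del Pia, Dey and Weismantel [DPDW20] use hyperplane arrangements in a few coupling variables for block structured problems. Relations between depth parameters and minimal linear dependencies are studied in [BKK+24]. Our lower bounds combine a theorem of Lee, Raghavendra and Steurer [LRS15] with the digit encoding for subset sum, which was applied to knapsack polytopes in [PVV13].

Section 2 states the problem. Section 3 constructs the formulation and Section 4 proves the lower bounds. Section 5 applies the construction to benchmark tracking.

## 2. Problem description: options under a factor model

There are $n$ stocks with returns $r\in\mathbb R^n_+$, and $m$ calls and puts. Option $h$ is written on stock $j(h)$ and has return
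$$r'_h=\max\{0,\;b_h+a_hr_{j(h)}\},\qquad a_h\neq0 .$$
Its *strike*, in units of return, is $-b_h/a_h$. A portfolio $\xi=(x_0,x,x')\in\mathbb R^{1+n+m}$, without sign restrictions, pays
$$f(r;\xi)=x_0+x^{\mathrm T}r+(x')^{\mathrm T}r'.$$

Given a centre $\tilde r>0$, a nonzero loading matrix $F\in\mathbb R^{n\times p}$ and a radius $\theta>0$, let
$$\mathcal U(\theta)=\{\tilde r+Fz\mid \|z\|\le\theta\}\cap\mathbb R^n_+,\qquad 
\mathcal K(\theta)=\{\xi\mid f(r;\xi)\ge0\text{ for all }r\in\mathcal U(\theta)\}.$$
These sets depend on $F$ only through the covariance matrix $FF^{\mathrm T}$. The set $\{r\ge0\mid\|C(r-\tilde r)\|\le\theta\}$ of [LS02], with $C$ of full column rank, corresponds to $FF^{\mathrm T}=(C^{\mathrm T}C)^{-1}$. The columns of $F$ are called *factors*. The residual risk of a stock counts as a factor with one nonzero loading.

For $\rho\ge1$, a set $\tilde{\mathcal K}$ is a *$\rho$-approximation* if
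$$\mathcal K(\rho\theta)\subseteq\tilde{\mathcal K}\subseteq\mathcal K(\theta).$$
Thus it accepts only robust portfolios, and it accepts every portfolio that is robust at radius $\rho\theta$. A *formulation of size $R$* represents $\tilde{\mathcal K}$ as the projection of a set of pairs $(\xi,y)$ defined by linear equations and one linear matrix inequality of order $R$. Systems of $R$ linear inequalities, and second order cone systems of total dimension $R$, are special cases.

We describe the structure of $F$ in two ways.

**Factor trees.** A *factor tree* for $F$ is a rooted tree in which every factor is assigned to one node, every stock is assigned to one leaf, and every leaf receives a stock. The *branch* of a leaf is the set of factors on its path to the root. We require that each stock loads only on the branch of its leaf.

The root is at level 1. The tree has *profile* $(k_1,\dots,k_L)$ if it has at most $L$ levels and each node at level $l$ has at most $k_l$ factors. These are multilevel factor models; see [PHB24]. For example:

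* uncorrelated returns have profile $(0,1)$;
* $k$ common factors with residual risk give $(k,1)$;
* a market factor, one factor per sector, one per industry within a sector, and residual risk give $(1,1,1,1)$, for any number of sectors and industries.

**Patterns.** A *pattern* is a bipartite graph $G$ between stocks and factors. The matrix $F$ *has pattern* $G$ if $F_{ji}=0$ whenever stock $j$ and factor $i$ are not adjacent. Zero loadings on edges are allowed.

A *linkage* is a tree whose vertices are stocks and whose edges are labelled by distinct factors, each adjacent in $G$ to both ends of its edge. Let $\chi(G)$ be the largest number of stocks in a linkage. Residual factors cannot serve as labels, so $k$ common factors with residual risk give $\chi\le k+1$. If stock $j$ is adjacent to factors $j$ and $j+1$ for all $j$, then $\chi=n$.

## 3. Elimination to achieve compact expressions

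Fix $0<\epsilon\le1$ and put
$$s=\lceil\sqrt p/\epsilon\rceil,\qquad \delta=\theta/s,\qquad T=\lfloor(1+\epsilon)^2s^2\rfloor\le4s^2 .$$
For a vector $\sigma$ of any length let $\operatorname{cost}(\sigma)=\sum_i\lceil|\sigma_i|/\delta\rceil^2$. Define
$$Z=\{z\in\mathbb R^p\mid\operatorname{cost}(z)\le T\},\qquad \mathcal V=\{\tilde r+Fz\mid z\in Z\}\cap\mathbb R^n_+ .$$

Let $\mathcal H$ be the following list of equations in $z$.

* *Stock equations:* $(\tilde r+Fz)_j=0$ for each stock $j$, and $(\tilde r+Fz)_{j(h)}=-b_h/a_h$ for each option $h$.
* *Grid equations:* $z_i=\tau\delta$ for each factor $i$ and each integer $\tau$ with $|\tau|\le2s$.

The length of this list is
$$H=m+n+p\,\bigl(4\lceil\sqrt p/\epsilon\rceil+1\bigr).\tag{1}$$
A *basis* is a nonsingular subsystem of $p$ equations from $\mathcal H$. Its solution is a *basic point*.

**Lemma 1.** *We have $\mathcal U(\theta)\subseteq\mathcal V\subseteq\mathcal U((1+\epsilon)\theta)$. For every $\xi$, the minimum of $f(\cdot\,;\xi)$ over $\mathcal V$ is attained at $\tilde r+Fz$ for some basic point $z\in Z$.*

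*Proof.* If $\|z\|\le\theta$, then
$$\sqrt{\operatorname{cost}(z)}\le\|z\|/\delta+\sqrt p\le(1+\epsilon)s .$$
The cost is an integer, so $z\in Z$. Conversely, $z\in Z$ implies $\|z\|\le\delta\sqrt T\le(1+\epsilon)\theta$.

The set $Z$ is the union of the boxes $\{z\mid |z_i|\le\tau_i\delta\text{ for all }i\}$ with $\tau\in\mathbb Z^p_+$ and $\sum_i\tau_i^2\le T$. Intersect each box with $\tilde r+Fz\ge0$ and with one closed side of each strike, in all possible ways. The resulting polytopes cover $\{z\in Z\mid\tilde r+Fz\ge0\}$. On each of them $f$ is affine, and their vertices are basic points. $\square$

There can be exponentially many basic points. We show that they have few distinct restrictions to any one branch.

Say that a consistent subsystem of $\mathcal H$ *determines* a set $I$ of factors if all its solutions have the same restriction $z_I$. A factor tree is *$E$-determined* if, for every basis and every branch, some set of at most $E$ equations of the basis determines the branch.

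**Lemma 2.** *A factor tree with profile $(k_1,\dots,k_L)$ is $E$-determined for $E=\prod_l(k_l+1)-1$.*

*Proof.* Fix a basis. Attach each of its stock equations to the leaf of the stock, and each of its grid equations to the node of the factor. The *normal* of an equation is its coefficient vector. A normal attached to a node is supported on the factors of that node and its ancestors. Call a vector *$d$-short* if it is a linear combination of at most $d$ normals of the basis. Put
$$d_l=\prod_{l'\ge l}(k_{l'}+1),\qquad d_{L+1}=1 .$$

For a node $v$, let $N_v$ be the span of the normals attached to $v$ or its descendants. Let $X_v\subseteq N_v$ consist of the vectors that vanish on the factors of all proper descendants of $v$. Let $Y_v\subseteq X_v$ consist of those that also vanish on the factors of $v$. We claim that, for $v$ at level $l$, the space $X_v$ is spanned by $d_{l+1}$-short vectors and $Y_v$ is spanned by $d_l$-short vectors.

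We use induction from the leaves. A vector of $N_v$ has the form $g+\sum_u g_u$, where $g$ combines normals attached to $v$, the index $u$ runs over the children of $v$, and $g_u\in N_u$. On the factors in the subtree of $u$, only $g_u$ can be nonzero. Hence $X_v$ is spanned by the normals attached to $v$ together with the spaces $Y_u$. This proves the claim for $X_v$.

Among these $d_{l+1}$-short spanning vectors, choose at most $k_l$ *pivots* whose restrictions to the factors of $v$ are independent and span the restrictions of $X_v$. From each vector of $X_v$, subtract the combination of pivots that cancels its restriction. This is a linear projection of $X_v$ onto $Y_v$. It maps the spanning vectors to $(k_l+1)d_{l+1}$-short vectors, which proves the claim for $Y_v$.

Now let $i$ be a factor of $v$, and write the unit vector $\mathbf e_i$ as a combination of the normals of the basis. Normals attached outside the subtree of $v$ vanish on all factors in that subtree. Dropping them leaves a vector of $X_v$ that agrees with $\mathbf e_i$ on the factors of $v$. So the restrictions of the pivots form a nonsingular square matrix. The corresponding combinations of equations therefore determine the factors of $v$ once those of its ancestors are known. They use at most $k_ld_{l+1}=d_l-d_{l+1}$ equations of the basis. Summing along a branch gives at most $d_1-1$ equations. $\square$

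The next two lemmas treat arbitrary patterns. Call $\nu$ rows *minimally dependent* if they have rank $\nu-1$ and satisfy a linear relation with all coefficients nonzero.

**Lemma 3.** *Let $F$ have pattern $G$. If a submatrix of $F$ consists of $\nu$ minimally dependent rows, then $\nu\le\chi(G)$.*

*Proof.* The case $\nu=1$ is trivial. Otherwise scale the rows so that they sum to zero, and choose $\nu-1$ independent columns. These form a basis of the hyperplane $\mathbf 1^\perp\subset\mathbb R^\nu$. Each column is a linear combination of vectors $\mathbf e_j-\mathbf e_{j'}$ with $j,j'$ in its support. The determinant on $\mathbf 1^\perp$ is multilinear, so we can select one such vector for each column such that the selected vectors are independent. The corresponding edges $jj'$ form a spanning tree on the $\nu$ stocks, labelled by distinct factors. $\square$

**Lemma 4.** *Let $F$ have pattern $G$ and let $\chi=\chi(G)$. By deleting some columns of $F$ and rescaling others one obtains a matrix $\hat F$ with $\hat F\hat F^{\mathrm T}=FF^{\mathrm T}$ that has a $\chi^5$-determined factor tree.*

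*Proof.* Delete the factors without neighbours. We build a tree for each connected component $G'$ and hang these trees from a root without factors.

Take a largest linkage in $G'$. Let $S$ be its set of stocks, $\chi'=|S|$, and $\Lambda$ its set of $\chi'-1$ labels. A factor outside $\Lambda$ that is adjacent to $S$ has no neighbour outside $S$, since otherwise the linkage could be extended. Call such factors *private*.

The outer products of the private columns lie in the space of symmetric matrices supported on $S\times S$. By Carathéodory's theorem for cones, their sum is a positive combination of at most $\chi(\chi+1)/2$ of them. Keep only these private columns, rescaled so that the sum is unchanged.

The top node for $G'$ receives the factors $\Lambda$. One of its children is a leaf that receives the stocks $S$ and the retained private factors. Its other children are the trees built recursively for the components of the graph that remains after removing $S$, $\Lambda$ and all private factors. Each of these components contains a stock, and the result is a factor tree.

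We claim that every linkage in the remaining graph has fewer than $\chi'$ stocks. The argument adapts the classical proof that two longest paths in a connected graph meet. Suppose that a linkage there has $\chi'$ stocks $S'$ and labels $\Lambda'$. Take a shortest path in $G'$ from $S\cup\Lambda$ to $S'\cup\Lambda'$. If an end of the path is a label, delete the edge with that label from its linkage, keep the larger of the two parts, and extend the path to the end of the deleted edge in that part. The path now joins the two retained trees into one linkage. There are two cases.

* If one of the original linkages was kept whole, the new one has at least $\chi'+\chi'/2$ stocks.
* Otherwise the shortest path joined two distinct factors, so it has a stock in its interior. The new linkage then has at least $\chi'/2+\chi'/2+1$ stocks.

Both cases contradict the choice of $\chi'$, which proves the claim. It follows that every branch has at most
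$$(\chi-1)+(\chi-2)+\dots+1+\tfrac12\chi(\chi+1)=\chi^2$$
factors. In particular, every row of $\hat F$ has at most $\chi^2$ nonzero entries.

Now form $\mathcal H$ for $\hat F$ and fix a basis. Let $Q$ be the set of factors fixed by its grid equations. Each of these is determined by one equation. The stock equations of the basis belong to distinct stocks, and their coefficients outside $Q$ form a nonsingular square submatrix $B$ of $\hat F$.

For $i\notin Q$, write $\mathbf e_i^{\mathrm T}=\lambda^{\mathrm T}B$. The rows of $B$ in the support of $\lambda$ are independent, and they become minimally dependent when column $i$ is deleted. By Lemma 3 there are at most $\chi$ of them. Each has a nonzero entry outside $Q$, and hence at most $\chi^2-1$ nonzero entries in $Q$. These stock equations and the grid equations of the factors of $Q$ that occur in them determine $z_i$. That makes at most $\chi^3$ equations for one factor, and at most $\chi^5$ for a branch. $\square$

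**Theorem 1.** *Let $0<\epsilon\le1$ and let $H$ be given by (1). Suppose that either*

*(a) $F$ has a factor tree with profile $(k_1,\dots,k_L)$, and $E=\prod_l(k_l+1)-1$; or*

*(b) $F$ has pattern $G$, and $E=\chi(G)^5$.*

*Then there is a set $\mathcal V$ with $\mathcal U(\theta)\subseteq\mathcal V\subseteq\mathcal U((1+\epsilon)\theta)$ such that the cone*
$$\tilde{\mathcal K}=\{\xi\mid f(r;\xi)\ge0\text{ for all }r\in\mathcal V\}$$
*is the projection of the solution set of at most $H^{E+3}$ linear inequalities. In particular, $\tilde{\mathcal K}$ is a $(1+\epsilon)$-approximation of $\mathcal K(\theta)$.*

*Proof.* In case (b), first replace $F$ by $\hat F$. This leaves the sets $\mathcal U(\cdot)$ unchanged and does not increase $H$. By Lemma 2 or Lemma 4 we have an $E$-determined factor tree. Take $\mathcal V$ as in Lemma 1.

Number the leaves $1,\dots,\bar t$ in depth-first order, so that $\bar t\le n$. Let $I_t$ be the branch of leaf $t$. Put $J_t=I_{t-1}\cap I_t$ for $2\le t\le\bar t$, and $J_1=J_{\bar t+1}=\emptyset$. The branches that contain a given factor are consecutive. Hence the sets $I_t\setminus J_t$ partition the factors. Moreover, vectors $\sigma_t\in\mathbb R^{I_t}$ such that $\sigma_{t-1}$ and $\sigma_t$ agree on $J_t$ for all $t\ge 2$ are the restrictions of a single $z\in\mathbb R^p$.

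The returns of the stocks at leaf $t$ depend only on $z_{I_t}$. Let $f_t(z_{I_t};\xi)$ be the payoff of the positions in these stocks and their options. It is linear in $\xi$, and
$$f(\tilde r+Fz;\xi)=x_0+\sum_t f_t(z_{I_t};\xi).$$

For each set of at most $E$ equations of $\mathcal H$ that determines $I_t$, record the resulting vector $\sigma\in\mathbb R^{I_t}$. Let $S_t$ consist of the recorded vectors that give nonnegative returns to the stocks at leaf $t$. Then $|S_t|\le H^E$.

We build an acyclic network. For each $t$, each $\sigma\in S_t$ and each integer $\beta\ge0$ with
$$\beta':=\beta+\operatorname{cost}(\sigma_{I_t\setminus J_t})\le T,$$
there is an arc
$$(t,\sigma_{J_t},\beta)\longrightarrow(t+1,\sigma_{J_{t+1}},\beta')\qquad\text{of length } f_t(\sigma;\xi).$$
The source is $(1,\emptyset,0)$, and the terminals are the nodes with first entry $\bar t+1$. Delete all nodes that cannot be reached from the source. The network does not depend on $\xi$; only its arc lengths do.

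A path from the source to a terminal defines a point $z\in Z$ with $\tilde r+Fz\ge0$, and its length is $f(\tilde r+Fz;\xi)-x_0$. Conversely, every basic point $z\in Z$ with $\tilde r+Fz\ge0$ defines such a path, because the tree is $E$-determined. By Lemma 1, $\xi\in\tilde{\mathcal K}$ if and only if all these paths have length at least $-x_0$.

This condition is equivalent to the solvability in $y$ of
$$\begin{aligned}
y_{\text{source}}&\le x_0,\\
y_{\text{head}}&\le y_{\text{tail}}+f_t(\sigma;\xi)&&\text{for every arc},\\
y_v&\ge0&&\text{for every terminal }v.
\end{aligned}\tag{2}$$
Indeed, summing (2) along a path gives one implication. For the other, let $y_v$ be $x_0$ plus the distance from the source to $v$.

System (2) is linear in $(\xi,y)$. Since $n+2\le H$ and $T+1\le H^2$, its number of inequalities is at most
$$n(T+1)H^E+T+2\le(n+2)(T+1)H^E\le H^{E+3}.\qquad\square$$

The proof is constructive. Given the tree in case (a), or the pattern in case (b), system (2) is written down with $H^{O(E)}$ arithmetic operations, comparisons, roundings and square roots. In case (b), largest linkages can be found by enumeration. A shortest path computation then tests whether a portfolio belongs to $\tilde{\mathcal K}$. If it does not, the path gives a return vector in $\mathcal U((1+\epsilon)\theta)$ with negative payoff.

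## 4. Lower bounds for semidefinite expressions

The *psd rank* of a nonnegative matrix $M$ is the least $R$ such that $M_{uv}=\operatorname{tr}(A_uB_v)$ for positive semidefinite matrices $A_u,B_v$ of order $R$. We use two published results.

**Fact A** ([LRS15, Theorem 1.8]). *Let $\psi:\{0,1\}^N\to\mathbb R_+$. Let $d+2$ be the least $D$ such that $\psi$ is, on the cube, a sum of squares of polynomials of degree at most $D/2$. Then there is $C>0$ with the following property. For all $q\ge2N$, the matrix with entries $\psi(u_{\pi_1},\dots,u_{\pi_N})$, indexed by $u\in\{0,1\}^q$ and by increasing $N$-tuples $\pi$ of coordinates of $u$, has psd rank at least $C(q/\log q)^{d/4}$.*

**Fact B** ([Gri01, Sch08]). *There are an integer $\Delta$ and a number $\alpha>0$ such that, for all large $N$, some system of $\Delta N$ parity equations, each in three of $N$ Boolean variables, has the following properties. The fraction $\operatorname{viol}$ of violated equations is at least $1/4$ under every assignment. For no $\eta>0$ is $\operatorname{viol}-\eta$, on the cube, a sum of squares of polynomials of degree at most $\alpha N$.*

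Kothari and Lin [KL26] have recently strengthened the bounds of [LRS15], but Fact A suffices here. The next lemma is the standard factorization argument; see [GPT13].

**Lemma 5.** *Let $\tilde{\mathcal K}$ have a formulation of size $R$. Take finitely many points $\xi_u\in\tilde{\mathcal K}$ and linear functions $\ell_v$ that are nonnegative on $\tilde{\mathcal K}$. Then the matrix $[\ell_v(\xi_u)]$ has psd rank at most $R+1$.*

*Proof.* Restrict $(\xi,y)$ to the affine hull of the feasible set, and remove the common kernel of the feasible matrices. This gives an equivalent inequality $\mathcal A(\xi,y)\succeq0$ of order at most $R$ that is strictly feasible. By conic duality, there are $B_v\succeq0$ and $\gamma_v\ge0$ such that $\ell_v(\xi)=\operatorname{tr}(\mathcal A(\xi,y)B_v)+\gamma_v$ on the affine hull. Evaluate this identity at feasible pairs $(\xi_u,y_u)$. $\square$

**Lemma 6.** *There are constants $c_0>0$ and $\nu_0$ such that the following holds for every $\nu\ge\nu_0$ and all sufficiently large integers $q$. There are sets $W_1,\dots,W_\nu$, each of at most $q^3$ integers of absolute value less than $q^{3\nu}$, and finitely many functions $\phi_u(w)=\sum_j\phi_{u,j}(w_j)$ on $\prod_jW_j$. These functions are positive on*
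$$P=\Bigl\{w\in\prod_jW_j\Bigm|\sum_jw_j=0\Bigr\},$$
*and the matrix $[\phi_u(w)]_{u,\,w\in P}$ has psd rank at least $q^{c_0\nu}+1$.*

*Proof.* Take the system of Fact B with $N=\lfloor\nu/(\Delta+1)\rfloor$, and put $\psi=\operatorname{viol}-1/8>0$. Number the occurrences of variables in equations by $o=0,\dots,3\Delta N-1$. Let $\eta_o$ and $\pi_i$ denote digits in $\{0,\dots,q-1\}$. Use one set for each equation $e$ and one for each variable $i$:
$$W_e=\Bigl\{\sum_{o\text{ in }e}\eta_oq^o\Bigr\},\qquad 
W_i=\Bigl\{-\pi_i\sum_{o\text{ an occurrence of }i}q^o\Bigr\},$$
where the digits range over all values. Let any remaining sets be $\{0\}$.

Expansions in base $q$ are unique. So a tuple sums to zero exactly when $\eta_o=\pi_i$ for every occurrence $o$ of every variable $i$. Thus $P$ consists of tuples $w(\pi)$ with $\pi\in\{0,\dots,q-1\}^N$.

Let $u\in\{0,1\}^q$, with coordinates numbered from $0$. An element $w_e\in W_e$ specifies three digits $\eta_o$, and hence three bits $u_{\eta_o}$. Put $\phi_{u,e}(w_e)=7/(8\Delta N)$ if these bits violate $e$, and $\phi_{u,e}(w_e)=-1/(8\Delta N)$ otherwise. Let all other summands be zero. Then
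$$\phi_u(w(\pi))=\psi(u_{\pi_1},\dots,u_{\pi_N})>0 .$$

Up to repeated columns, our matrix therefore contains the matrix of Fact A, with $d\ge2\alpha N-2$. Take $c_0=\alpha/(16(\Delta+1))$. For large $\nu$ we have $d/4\ge2c_0\nu$, and the bound follows for large $q$. $\square$

**Lemma 7.** *Let $\Gamma_1,\dots,\Gamma_\nu$ be nonempty finite sets of positive numbers. Suppose that stock $j\le\nu$ carries calls struck at all points of $\Gamma_j$ and at the midpoints of consecutive points. Let $\Gamma=\{r\in\mathbb R^n\mid r_j\in\Gamma_j\text{ for }j\le\nu\}$ and let $\mathcal U\subseteq\mathbb R_+^n$ be compact. If a function $\phi(r)=\sum_{j\le\nu}\phi_j(r_j)$ on $\Gamma$ is positive on $\Gamma\cap\mathcal U$, then some portfolio pays $\phi$ on $\Gamma$ and has a nonnegative payoff on $\mathcal U$.*

*Proof.* Cash, stock $j$ and its calls replicate every continuous piecewise linear function of $r_j$ with kinks only at the strikes. Extend $\phi_j$ to such a function by linear interpolation, keeping it constant beyond the extreme points. The function $\operatorname{dist}(r_j,\Gamma_j)$ is also of this kind.

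The compact set $\{r\in\mathcal U\mid\phi(r)\le0\}$ does not meet $\Gamma$. So $\sum_j\operatorname{dist}(r_j,\Gamma_j)$ is bounded away from zero on it. Adding a large multiple of this sum to $\phi$ gives the required payoff. $\square$

**Theorem 2.** *There are constants $c>0$ and $\nu_0$ such that the following holds for every $\nu\ge\nu_0$, all $m$ that are sufficiently large in terms of $\nu$, and all $\tilde r>0$ and $\theta>0$.*

*(a) Let $F$ be any matrix with $\nu$ minimally dependent rows. There are $m$ calls such that, for every $\rho\ge1$, every formulation of a $\rho$-approximation of $\mathcal K(\theta)$ has size at least $m^{c\nu}$. For given $\rho$, this remains true for the loadings $[F,\ \gamma I]$, whose covariance matrix is positive definite, if $\gamma>0$ is small enough.*

*(b) Let $n=\nu$ and $F=I$. There are $m$ calls such that, for $0\le\epsilon\le m^{-2\nu}$, every formulation of a $(1+\epsilon)$-approximation of $\mathcal K(\theta)$ has size at least $m^{c\nu}$. In particular, this applies to exact formulations.*

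*Proof.* Apply Lemma 6 with $q=\lfloor(m/(2\nu))^{1/3}\rfloor$, which is at least $m^{1/4}$ for large $m$. In each case we define a set $\Gamma_j$ in bijection with $W_j$. Lemma 7 then needs at most $2\nu q^3\le m$ calls, and any further calls are left unused. Through the bijections, each point of $\Gamma$ corresponds to a tuple $w$, and each $\phi_u$ becomes a function on $\Gamma$.

(a) Let the rows $F_1,\dots,F_\nu$ be minimally dependent, with $\sum_j\lambda_jF_j=0$ and all $\lambda_j\ne0$. Put
$$\Gamma_j=\{\tilde r_j+\tau w_j/\lambda_j\mid w_j\in W_j\}.$$
These rows map $\mathbb R^p$ onto the hyperplane $\lambda^\perp$. So for each $w\in P$ there is $z(w)$ with $F_jz(w)=w_j/\lambda_j$ for all $j\le\nu$. Choose $\tau>0$ so small that all the sets $\Gamma_j$ are positive and
$$r(w):=\tilde r+\tau Fz(w)\in\mathcal U(\theta)\qquad\text{for all }w\in P .$$

On $\Gamma$ we have $\sum_j\lambda_j(r_j-\tilde r_j)=\tau\sum_jw_j$. The left side vanishes on $\mathcal U(\rho\theta)$. For the loadings $[F,\gamma I]$ its absolute value there is at most $\gamma\rho\theta\|\lambda\|$, which is less than $\tau$ for small $\gamma$. In both cases every point of $\Gamma\cap\mathcal U(\rho\theta)$ corresponds to a tuple in $P$, because $\sum_jw_j$ is an integer. Hence each $\phi_u$ is positive on $\Gamma\cap\mathcal U(\rho\theta)$.

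(b) Put $\rho=1+\epsilon$ and $A=q^{3\nu}\le m^\nu$. Define $r(w)$ by
$$r_j(w)=\tilde r_j+\theta\sqrt{(A+w_j)/(\nu A)},$$
and let $\Gamma_j$ be the set of values of $r_j(w)$. Then
$$\|r(w)-\tilde r\|^2=\theta^2\Bigl(1+\frac{\sum_jw_j}{\nu A}\Bigr).$$
Thus $r(w)\in\mathcal U(\theta)$ for $w\in P$. For large $m$ we have $\rho^2<1+1/(\nu A)$, so every point of $\Gamma\cap\mathcal U(\rho\theta)$ has $\sum_jw_j\le0$. Subtract a large multiple of $\sum_jw_j$ from each $\phi_u$. This keeps $\phi_u$ separable, leaves it unchanged on $P$, and makes it positive on $\Gamma\cap\mathcal U(\rho\theta)$.

In both cases, Lemma 7 provides portfolios $\xi_u\in\mathcal K(\rho\theta)$ with
$$f(r(w);\xi_u)=\phi_u(w)\qquad\text{for all }w\in P .$$
Let $\tilde{\mathcal K}$ be a $\rho$-approximation with a formulation of size $R$. It contains every $\xi_u$. The linear functions $f(r(w);\cdot)$, $w\in P$, are nonnegative on it, because $r(w)\in\mathcal U(\theta)$. Lemmas 5 and 6 give $R\ge q^{c_0\nu}\ge m^{c_0\nu/4}$. $\square$

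**Corollary 1.**

*(a) For every pattern $G$ with $\chi(G)\ge\nu_0$, some $F$ with pattern $G$ satisfies the lower bound of Theorem 2(a) with $\nu=\chi(G)$.*

*(b) For every profile with $\prod_l(k_l+1)\ge\nu_0$, some $F$ with a factor tree of that profile satisfies it with $\nu=\prod_l(k_l+1)$.*

*(c) Let $\mathcal G$ be a family of patterns, and consider all models whose loadings have a pattern in $\mathcal G$. If $\chi$ is bounded on $\mathcal G$, these models have linear $(1+\epsilon)$-approximations of size polynomial in $n,p,m$ and $1/\epsilon$. Otherwise there is no $\rho\ge1$ for which they have semidefinite $\rho$-approximations of size polynomial in $n,p$ and $m$.*

*Proof.* (a) Take a largest linkage. For each edge, give its label the loadings $+1$ and $-1$ on the two ends. Let all other loadings be zero. The rows of the linked stocks sum to zero and have rank $\chi(G)-1$.

(b) Give each node at level $l$ exactly $k_l$ factors and $k_l+1$ children. At level $L$, use $k_L+1$ stocks in place of the children. Make every stock adjacent to its whole branch. The $k_l$ factors of a node join linkages of its $k_l+1$ children into one linkage. By induction all $\prod_l(k_l+1)$ stocks lie in one linkage, so (a) applies.

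(c) The first statement is Theorem 1(b). For the second, given a polynomial of degree $D$, choose $G\in\mathcal G$ with $\chi(G)\ge\nu_0$ and $c\chi(G)>D$. Apply (a) and let $m\to\infty$. $\square$

Without options, the ball has polyhedral approximations whose size is logarithmic in $1/\epsilon$ [BTN01]. With options this fails. Fixing a large $\nu$ and taking $\epsilon=m^{-2\nu}$ in Theorem 2(b) excludes every bound of the form $\operatorname{poly}(n,m)\,\epsilon^{-o(1)}$.

## 5. Illustration: benchmark tracking

In the tracking model of [LS02, Section 4], the mean return $\mu$ lies in a set $\mathcal U(\theta)$. Scenario $\omega=1,\dots,\kappa$ has probability $\pi_\omega$ and returns $D_\omega\mu$, where $D_\omega$ is a positive diagonal matrix. With benchmark weights $g$, one minimizes $(\sum_\omega\pi_\omega t_\omega^2)^{1/2}$ subject to portfolio restrictions and
$$t_\omega\ge\bigl|f(D_\omega\mu;0,x,x')-g^{\mathrm T}D_\omega\mu\bigr|\qquad\text{for all }\mu\in\mathcal U(\theta).\tag{3}$$
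Let $v(\theta)$ be the optimal value.

Constraint (3) says that both portfolios $(t_\omega,\,x-g,\,x')$ and $(t_\omega,\,g-x,\,-x')$ lie in the robust cone for the centre $D_\omega\tilde r$ and the loadings $D_\omega F$. Every option that is held is short in one of these two portfolios. A formulation for long positions therefore does not suffice, even for an investor who never writes options.

Scaling the rows of $F$ preserves its pattern and its factor trees. Under either hypothesis of Theorem 1 we may thus replace all constraints (3) by at most $2\kappa H^{E+3}$ linear inequalities. Every solution of the new problem satisfies (3), and its optimal value $\tilde v$ satisfies
$$v(\theta)\le\tilde v\le v((1+\epsilon)\theta).$$

## 6. Discussion

For single-stock options and bounded ellipsoids, the product $\prod_j(m_j+1)$ can be replaced by a polynomial, at the price of an arbitrarily small enlargement of the radius, precisely for the families of loading patterns with bounded $\chi$. For unrestricted covariance matrices, Theorem 2 shows that the size $m^{O(n)}$ of the exact system of [LS02] cannot be reduced to $m^{o(n)}$.

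The factor model need not hold exactly. Suppose that the true covariance matrix satisfies $FF^{\mathrm T}\preceq\Sigma\preceq\rho^2FF^{\mathrm T}$. Theorem 1, applied to $F$ at radius $\rho\theta$, then gives a $(1+\epsilon)\rho$-approximation for $\Sigma$.

For multilevel models the exponent is determined up to a constant factor. For general patterns we have only placed it between orders $\chi$ and $\chi^5$, and closing this gap is open. Our bounds concern worst case size, and we make no claim about practical running times.
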